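# Regularizing Independent Entries to Gaussian Accuracy: Rate-Optimal Operator Norm Estimation on Random Graphs of Any Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe one matrix with independent entries, such as the adjacency matrix of a weighted bipartite graph, and estimate its mean in operator norm. We assume only that the second moments of the entries are at most $p$ and sum to at most $d\ge p$ along each row and column, where $d$ and $p$ are known. We give a rule that sets a few entries to zero, after which the error is at most $C\sqrt{d+p\log(\rho/\delta)}$ with probability at least $1-\delta$, for every $\delta$. Here $\rho$ is an effective rank of the matrix of second moments and never exceeds the dimension. The standard bound for Gaussian matrices therefore holds, after regularization, under two moments. The rule deletes dense subgraphs as well as trimming rows and columns, and a version of it runs in time polynomial in the dimension and $1/\delta$. For unweighted bipartite graphs with edge probabilities at most $p$ and expected degrees at most $d$, where $d\ge4p$, we obtain the minimax operator norm rate for the connectivity matrix at every rank and every $\delta\le1/4$. We do the same for its column space, under conditions that are within constant factors of necessary conditions for the model to be nonempty.

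## 1 Introduction

Consider a bipartite graph with $n_1\ge n_2$ vertices on its two sides and adjacency matrix

$$A_{ij}\sim\mathrm{Ber}(M_{ij})\quad\text{independently},\qquad \mathbf M\in[0,p]^{n_1\times n_2}. \tag{1}$$

Put $n=n_1+n_2$. Zhou, Zhou, Li and Zhang [16] showed that the minimax rate for estimating $\mathbf M$ in operator norm is $\sqrt{n_1p}\wedge\sqrt{n_1n_2p^2}$, whatever the rank, and derived the rate for the column space. Their estimators reduce the high degrees and then apply the concentration theorem of Le, Levina and Vershynin [10].

In these results $n_1p$ stands in for the largest expected degree $d$. The two are far apart when the network has small communities or spatial structure. Once $n_1p>d^2$, the bound $\sqrt{n_1p}$ is worse than the error of the zero matrix. Le, Levina and Vershynin asked whether their theorem extends to general sparse graphs, and Jain and Orlitsky [4] gave a counterexample. This raises the question of what accuracy is possible in terms of the true degree, and which regularization attains it.

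Gaussian noise provides a benchmark. Independent Gaussian entries with variances $M_{ij}$ form a matrix of norm $O(\sqrt{d+p\log n})$. For the graph, the corresponding bound is only $O(\sqrt{d+\log n})$ [1]. We show that regularization recovers the Gaussian bound, and that this requires nothing beyond independence and second moments. Our contributions are as follows.

- **Concentration.** For any matrix with independent entries whose second moments are at most $p$, with row and column sums at most $d$, one rule depending on $(d,p)$ has error $O(\sqrt{d+p\log(\rho/\delta)})$ at every confidence level $1-\delta$ (Theorem 1). The effective rank $\rho$ is at most $n_2$. For graphs, error $O(\sqrt d)$ is thus attainable when edge probabilities are $O(d/\log n)$, whereas [10] needs $O(d/n)$.
- **Computation.** The same bound is attained in time polynomial in $n$ and $1/\delta$ (Theorem 2).
- **Optimality.** In model (1) with $4p\le d\le n_1p$ and $\delta\le1/4$, we determine the minimax rate for $\mathbf M$ as a function of $(n_1,n_2,d,p,\delta)$ and the rank (Theorem 3). Theorem 4 does this for the column space, under conditions that are necessary up to constants.

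**Related work.** Degree regularization is analyzed in [3, 10], and for tensors in [17]. For general sparse models, [4] proves concentration up to a logarithmic factor after discarding an unknown set of rows from both the observation and its mean. That small dense subgraphs can create large eigenvalues when no row is atypical is also noted in [12].

For i.i.d. entries with two moments, Rebrova and Vershynin [14] showed that zeroing a small submatrix gives the Gaussian order of the norm. An optimal and algorithmic version is in [5]. Theorem 1 allows an arbitrary, unknown profile of second moments. Mean estimation from repeated heavy-tailed samples is treated in [11, 13].

Sharp bounds for unregularized matrices appear in [1, 9]; see also [15]. We borrow from Latała and Świątkowski [8] and Latała [7] the idea that a randomly signed matrix is governed by its subsets of logarithmically many entries. Vertex-dependent logarithmic scales come from [9]. We do not invoke any of these theorems, and our proofs are self-contained.

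**Notation.** The rows and columns form a vertex set $V$, and a position $e=(i,j)$ is an edge. An edge set $F$ has endpoints $V(F)$ and degrees $\deg_F(v)$. The matrix $|\mathbf B|_F$ has entries $|B_e|1\{e\in F\}$. We write $\circ$ for the entrywise product and $\mathrm e$ for Euler's number. The letters $C,c$ and the signs $\lesssim,\gtrsim$ refer to absolute constants.

## 2 Regularization

In this section $\mathbf A$ is any real matrix with independent entries, $\mathbf M=\mathbb E\mathbf A$, and $S_{ij}=\mathbb EA_{ij}^2$. We assume that, for known $0<p\le d$,

$$\max_{i,j}S_{ij}\le p,\qquad \max_i\sum_jS_{ij}\le d,\qquad \max_j\sum_iS_{ij}\le d. \tag{2}$$

In model (1), $\mathbf S=\mathbf M$. Since $\|\mathbf S\|_{\rm op}\le d$ and $\|\mathbf S\|_{\rm F}^2\le n_2pd$, the effective rank satisfies

$$\rho:=1\vee\frac{\|\mathbf S\|_{\rm F}^2}{d^2}\le 1\vee\Big(\mathrm{rank}(\mathbf S)\wedge\frac{n_2p}{d}\Big). \tag{3}$$

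Fix $K=500$. For a matrix $\mathbf B$, an edge set $F$ and $q>0$, define

$$W_{\mathbf B}(F)=\prod_{e\in F}B_e^2\prod_{v}\deg_F(v)!,\qquad g_q(m)=\sqrt{dqm}+qm.$$

Call a nonempty $F$ *dense* if it is connected and $|F|\ge2|V(F)|$. A dense set with $m$ edges is a *$q$-clump* of $\mathbf B$ if

$$W_{\mathbf B}(F)\ge\big(Kg_q(m)\big)^m.$$

Up to a constant, this says that the geometric mean of $B_{ij}^2\deg_F(i)\deg_F(j)$ over $F$ exceeds $g_q(m)$.

> **Algorithm 1.** Input: $\mathbf A$, $d$, $p$.
>
> 1. In each row of $\mathbf A$, mark entries in decreasing order of absolute value, with ties broken by index, until the unmarked entries have sum of squares at most $Kd$. Let $R_1$ be the marked set.
> 2. Define $R_2$ in the same way from the columns of $\mathbf A$. Set the entries in $R_1\cup R_2$ to zero.
> 3. While the current matrix has a $p$-clump, choose one and set its entries to zero. Let $R_3$ be the union of the chosen clumps.
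>
> Output: the resulting matrix $\mathbf A_{\rm re}$.

The choices in step 3 may follow any fixed measurable rule.

**Theorem 1.** *Suppose $\mathbf A$ has independent entries and satisfies (2). For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|\mathbf A_{\rm re}-\mathbf M\|_{\rm op}\le C\sqrt{d+p\log(\rho/\delta)}. \tag{4}$$

*The expected number of deleted entries in each row and each column is at most 3.*

The algorithm uses neither $\rho$ nor $\delta$. The theorem covers counts, signed weights and heavy-tailed weights. It also covers undirected graphs, by regularizing the upper triangular part.

**Theorem 2.** *Under the assumptions of Theorem 1, there is an algorithm with input $(\mathbf A,d,p,\delta)$ that uses at most $(n/\delta)^C$ operations on real numbers and whose output satisfies (4) with probability at least $1-\delta$.*

**Remark 1.** Reducing high degrees is not enough. Let $d\ge2$ and $k\ge2d$ be integers, and let $\mathbf M$ have $r$ diagonal blocks of size $k\times k$ with entries $p=d/k$. A given block has a complete bipartite component $K_{d,d}$ with probability at least

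$$p^{d^2}(1-p)^{2dk}\ge(p/\mathrm e^4)^{d^2}.$$

All degrees in this component equal their expectation $d$, and a rule that leaves it intact has error at least $d(1-p)\ge d/2$. For $k=d^4$ and $r=\lceil(\mathrm e^4/p)^{d^2}\rceil$, such a component exists with probability at least $1-1/\mathrm e$. Here $p\log r\lesssim1$, so Theorem 1 gives error $O(\sqrt d)$ for fixed $\delta$. Compare the counterexample in [4].

**Remark 2.** In the setting of [16] we may take $d=n_1p$ and $\rho=1$. Algorithm 1 then has error $O(\sqrt{n_1p})$ outside an event of probability $\mathrm e^{-n_1}$. By Remark 1 with $r=1$, reducing high degrees fails with at least inverse polynomial probability when $d$ is a large constant.

## 3 Connectivity Matrix Estimation

We return to model (1), with $n_1\ge n_2$, $0<p\le1$ and an integer $r\ge1$. Let

$$\mathbf\Theta_1=\big\{\mathbf M\in[0,p]^{n_1\times n_2}:\ \mathrm{rank}(\mathbf M)\le r,\ \text{all row and column sums are at most }d\big\}.$$

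For $d=n_1p$ the degree constraint is void, and this is the parameter space of [16]. Put

$$r_*=1\vee\Big(r\wedge\frac{n_2p}d\Big),\qquad \psi=\sqrt{d+p\log(r_*/\delta)},\qquad \psi_0=\sqrt{d\,(d\wedge n_2p)}.$$

Let $\hat{\mathbf M}=\mathbf A_{\rm re}$ if $\|\mathbf A_{\rm re}\|_{\rm op}\le2\psi_0$, and $\hat{\mathbf M}=0$ otherwise.

**Theorem 3.** *Suppose $4p\le d\le n_1p$ and $0<\delta\le1/4$. Then*

$$\sup_{\mathbf M\in\mathbf\Theta_1}\mathbb P\big(\|\hat{\mathbf M}-\mathbf M\|_{\rm op}>C(\psi\wedge\psi_0)\big)\le\delta,$$

*and every estimator $\tilde{\mathbf M}$ satisfies*

$$\sup_{\mathbf M\in\mathbf\Theta_1}\mathbb P\big(\|\tilde{\mathbf M}-\mathbf M\|_{\rm op}\ge c(\psi\wedge\psi_0)\big)>\delta.$$

One estimator is therefore optimal for all $r$ and $\delta\le1/4$. For square matrices, fixed $\delta$ and $d\to\infty$, error $O(\sqrt d)$ is attainable if and only if $p\log r_*=O(d)$.

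## 4 Column Space Estimation

For $\sigma>0$, let $\mathbf\Theta_2=\{\mathbf M\in\mathbf\Theta_1:\sigma_r(\mathbf M)\ge\sigma\}$. This set is empty unless $r\le n_2$, $\sigma\le d$ and $r\sigma^2\le n_2pd$. Let $\mathbf P_{\mathbf M}$ be the projection onto the column space of $\mathbf M$. Let $\hat{\mathbf P}$ be the projection onto the top $r$ left singular vectors of $\mathbf A_{\rm re}$.

**Theorem 4.** *Suppose $4p\le d\le n_1p$ and $0<\delta\le1/4$. For every $\mathbf M\in\mathbf\Theta_2$,*

$$\mathbb P\Big(\|\hat{\mathbf P}-\mathbf P_{\mathbf M}\|_{\rm op}>C\Big(\frac\psi\sigma\wedge1\Big)\Big)\le\delta.$$

*If also $r\le n_2/12$, $\sigma\le d/16$ and $r\sigma^2\le n_2pd/192$, then every estimator $\tilde{\mathbf P}$ satisfies*

$$\sup_{\mathbf M\in\mathbf\Theta_2}\mathbb P\Big(\|\tilde{\mathbf P}-\mathbf P_{\mathbf M}\|_{\rm op}\ge c\Big(\frac\psi\sigma\wedge1\Big)\Big)>\delta.$$

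## 5 Conclusion

For independent entries, the Gaussian bound is restored by removing two obstructions, both visible in the data: heavy rows or columns, and clumps. This yields the minimax operator norm rates for degree-constrained random graphs of any rank.

The bounds $d$ and $p$ must be supplied, and they concern second moments rather than variances. Our lower bounds are for unweighted graphs, and we do not treat Frobenius loss. The constants, including the exponent in Theorem 2, are large, so a practical version of step 3 remains to be found.

## A Proof of Theorem 1

The weight $W_{\mathbf A}(F)$ uses each squared entry once, so its mean depends only on $\mathbf S$. This makes clumps rare. In a trace expansion, the same weight accounts for the first two traversals of each edge. The further traversals are bounded deterministically once the clumps are gone.

A multigraph $\kappa$ assigns an integer $\kappa_e\ge0$ to each edge. Write $|\kappa|=\sum_e\kappa_e$ and $\kappa_v=\sum_{e\ni v}\kappa_e$, and extend the weight by

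$$W_{\mathbf B}(\kappa)=\prod_e\frac{B_e^{2\kappa_e}}{(\kappa_e!)^2}\prod_v\kappa_v!.$$

**Lemma 1.** *Let $\mathbf B$ be any matrix.*

*(a) $W_{\mathbf B}(\kappa+\kappa')\le4^{|\kappa|+|\kappa'|}W_{\mathbf B}(\kappa)W_{\mathbf B}(\kappa')$.*

*(b) If all rows and columns of $\mathbf B$ have squared norm at most $D$, the trees with $h$ edges through a given vertex have total weight at most $(8D)^h$.*

*(c) For a nonempty edge set $F$ and an integer $l\ge0$,*

$$\sum_{\mathrm{supp}\,\kappa\subset F,\ |\kappa|=l}W_{\mathbf B}(\kappa)\le2^{|V(F)|+2l}\Big(\big\||\mathbf B|_F\big\|_{\rm op}^2\wedge\, l\max_{e\in F}B_e^2\Big)^l.$$

*Proof.* Part (a) follows from $x!y!\le(x+y)!\le2^{x+y}x!y!$.

For (b), root the tree $T$ at the given vertex. If $u$ has $c_u$ children, then $\deg_T(u)!\le2^{c_u}c_u!$. Also $\sum_uc_u=h$, and $\prod_uc_u!$ counts the ways to order the children. The total weight is thus at most $2^h$ times the sum of $\prod_eB_e^2$ over all embeddings of rooted plane trees with $h$ edges. There are at most $4^h$ plane trees. Summing from the leaves upward, each contributes at most $D^h$.

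For (c), let $\xi_v$ be i.i.d. standard exponential variables and $z_{ij}=|B_{ij}|\sqrt{\xi_i\xi_j}$. Since $\mathbb E\xi_v^k=k!$, the left side equals $\mathbb EZ$, where $Z=\sum_\kappa\prod_ez_e^{2\kappa_e}/(\kappa_e!)^2$. Let $\Xi_1$ and $\Xi_2$ be the sums of $\xi_v$ over the rows and the columns in $V(F)$. The multinomial theorem gives

$$Z\le\frac{(\sum_Fz_e)^{2l}}{(l!)^2}\le\big\||\mathbf B|_F\big\|_{\rm op}^{2l}\frac{(\Xi_1\Xi_2)^l}{(l!)^2},\qquad Z\le\frac{(\sum_Fz_e^2)^l}{l!}\le\big(l\max_FB_e^2\big)^l\frac{(\Xi_1\Xi_2)^l}{(l!)^2}.$$

Finally, a sum $\Xi$ of $s$ independent standard exponentials satisfies $\mathbb E\Xi^l/l!=\binom{s+l-1}l\le2^{s+l}$. □

Let $\mathcal C_m(v,U)$ be the family of connected sets $F$ of $m\ge1$ edges with $v\in V(F)\subset U$.

**Lemma 2.** *If $S_e\le q$ for all edges inside $U$, then*

$$\sum_{F\in\mathcal C_m(v,U)}\mathbb EW_{\mathbf A}(F)\le\big(128(d+qm)\big)^m,\qquad\sum_{F\in\mathcal C_m(v,U),\ F\text{ dense}}\mathbb EW_{\mathbf A}(F)\le2\big(32g_q(m)\big)^m.$$

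*Proof.* By independence, $\mathbb EW_{\mathbf A}(F)=W_{\mathbf B}(F)$ with $B_e=\sqrt{S_e}$. A connected set with $h+1$ vertices consists of a spanning tree $T$ and $m-h$ edges of the complete bipartite graph on $V(T)$. By Lemma 1, such sets contribute at most

$$4^m(8d)^h\,2^{h+1+2(m-h)}(qm)^{m-h}=2\cdot16^m(4d)^h(qm)^{m-h}.$$

The sum over $h\le m$ is at most $2\cdot16^m(4d+qm)^m$, which gives the first bound. Dense sets have $2h\le m$. Writing $(4d)^h(qm)^{m-h}=(2\sqrt{dqm})^{2h}(qm)^{m-2h}$ shows that they contribute at most $2\cdot16^m(2\sqrt{dqm}+qm)^m$. □

A dense set with $s$ rows and $t$ columns has $st\ge m\ge2(s+t)\ge4\sqrt{st}$, so $m\ge16$. By Lemma 2 and Markov's inequality,

$$\sum_{F\in\mathcal C_m(v,V)}\mathbb P(F\text{ is a }p\text{-clump of }\mathbf A)\le2(32/K)^m\,1\{m\ge16\}. \tag{5}$$

**Lemma 3.** *Suppose the rows and columns of $\mathbf B$ have squared norm at most $Kd$, and $F$ contains no $q$-clump of $\mathbf B$. Then $\||\mathbf B|_F\|_{\rm op}\le C\sqrt{d+q|F|}$.*

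*Proof.* Let $f=|F|\ge1$. Take $x_v\ge0$ with $\sum x_v^2=1$ on each side, and put $y_{ij}=|B_{ij}|x_ix_j$. It suffices to bound $\sum_Fy_e$. We ignore edges with $y_e=0$.

Let $H\subset F$ be dense with $m$ edges, all having $y_e\ge t>0$. Let $\alpha_1,\alpha_2$ be the Euclidean norms of $x$ on the two sides of $V(H)$, and put $\alpha(H)=\alpha_1\alpha_2\le1$. Apply $k!\ge z^k\mathrm e^{-z}$ at each $v\in V(H)$, with $z=mx_v^2/\alpha_s^2$ on side $s$. This gives

$$W_{\mathbf B}(H)\ge\Big(\frac{mt}{\mathrm e\,\alpha(H)}\Big)^{2m}.$$

The set $H$ is not a clump, and $g_q(m)\le g_q(f)\sqrt{m/f}$. With $\gamma=\mathrm e\sqrt{Kg_q(f)}\,f^{-1/4}$, it follows that

$$m\le\big(\alpha(H)\gamma/t\big)^{4/3}\le\alpha(H)(\gamma/t)^{4/3}.$$

Let $Q_t$ be the 4-core of $\{e\in F:y_e\ge t\}$, that is, its largest subgraph with minimum degree at least 4. The components of $Q_t$ are dense, and their values of $\alpha$ sum to at most 1 by Cauchy–Schwarz. Hence $|Q_t|\le(\gamma/t)^{4/3}$.

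Put $F_1=\{e:e\in Q_{y_e}\}$. Every edge of $F_1$ with $y_e\ge t$ lies in $Q_t$. The $l$-th largest value of $y$ on $F_1$ is therefore at most $\gamma l^{-3/4}$, and

$$\sum_{F_1}y_e\le4\gamma f^{1/4}=4\mathrm e\sqrt{Kg_q(f)}\lesssim\sqrt{d+qf}.$$

The remaining edges contain no nonempty subgraph of minimum degree at least 4, because its edge with smallest $y_e$ would belong to $F_1$. Removing vertices of degree at most 3 one at a time, we can orient these edges with all out-degrees at most 3. Then

$$\sum_{u\to v}|B_{uv}|x_ux_v\le\Big(\sum_{u\to v}x_u^2\Big)^{1/2}\Big(\sum_{u\to v}B_{uv}^2x_v^2\Big)^{1/2}\le\sqrt6\,\sqrt{2Kd}.\qquad\square$$

Next we show that the deleted sets have small components. Let $c_s(v)$ be the number of edges in the component of $v$ in $R_s$.

**Lemma 4.** *For all $v$ and $s=1,2,3$, we have $\mathbb E\,\mathrm e^{c_s(v)}\le\mathrm e$.*

*Proof.* We use a tree bound of Kotecký–Preiss type [6]. Suppose $R_s$ is the union of a random family $\mathcal F$ of nonempty connected edge sets. Suppose there are numbers $w(F)\ge0$ such that, for all distinct $F_1,\dots,F_l$ and all $v$,

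$$\mathbb P(F_1,\dots,F_l\in\mathcal F)\le\prod_{a=1}^lw(F_a),\qquad\sum_{F:\,v\in V(F)}w(F)\mathrm e^{2|F|}\le1. \tag{6}$$

Let $Z_l(v)$ be the sum of $\prod_{F\in\mathcal G}w(F)\mathrm e^{|F|}$ over families $\mathcal G$ of at most $l$ sets that are empty or have connected union containing $v$. Then $\mathbb E\mathrm e^{c_s(v)}\le\sup_lZ_l(v)$ and $Z_0=1$.

In a family counted by $Z_{l+1}(v)$, the members avoiding $v$ split into groups with connected, vertex-disjoint unions. Each group has at most $l$ members and meets some member through $v$ at a vertex $u\ne v$. Different groups use different vertices $u$. If $Z_l\le\mathrm e$ everywhere, then $|V(F)|-1\le|F|$ gives

$$Z_{l+1}(v)\le\prod_{F:\,v\in V(F)}\Big(1+w(F)\mathrm e^{|F|}\prod_{u\in V(F)\setminus\{v\}}Z_l(u)\Big)\le\exp\Big(\sum_{F:\,v\in V(F)}w(F)\mathrm e^{2|F|}\Big)\le\mathrm e.$$

It remains to verify (6).

**For $R_3$.** All entries of a clump are nonzero. The chosen clumps are thus edge-disjoint, and each is a $p$-clump of $\mathbf A$. Take $w(F)=\mathbb P(F\text{ is a }p\text{-clump of }\mathbf A)$. Independence gives the first part of (6). The second follows from (5), since $32\mathrm e^2/K<1/2$.

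**For $R_1$ and $R_2$.** By symmetry we treat only rows. Let $N_i$ be the set marked in row $i$, and let $\mathcal F$ consist of the nonempty $N_i$. Take $w(F)=\mathbb P(N_i=F)$ for $F$ in row $i$, and $w=0$ on other sets. Independence of the rows gives the first part of (6). By (2), the second follows from

$$\mathbb E\big[\mathrm e^{2|N_i|}1\{(i,j)\in N_i\}\big]\le S_{ij}/d. \tag{7}$$

To prove (7), put $Y_j=A_{ij}^2/(Kd)$. Let $h\ge0$ be the smallest integer with $\sum_j\min\{(h+1)Y_j,1\}<h+1$. At most $h$ entries have $Y_j\ge1/(h+1)$, and the other $Y_j$ sum to less than 1. So only the former entries can be marked, and $|N_i|\le h$. If $(i,j)\in N_i$, then $h\ge1$ and, by minimality of $h$,

$$Y_j\ge\frac1{h+1},\qquad\sum_{j'\ne j}\min\{hY_{j'},1\}\ge h-1.$$

For a fixed value of $h$ these two events are independent. The first has probability at most $(h+1)S_{ij}/(Kd)$. The second has probability at most $K^{1-h}\mathrm e^h$, because $\mathbb EK^Z\le\exp(K\mathbb EZ)$ for $Z\in[0,1]$ and $\sum_j\mathbb EY_j\le1/K$. The left side of (7) is therefore at most $(S_{ij}/d)\sum_{h\ge1}(h+1)(\mathrm e^3/K)^h\le S_{ij}/d$. □

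Let $\boldsymbol\varepsilon$ be a matrix of i.i.d. Rademacher signs. The symmetric dilation of a matrix $\mathbf B$ is $\left(\begin{smallmatrix}0&\mathbf B\\\mathbf B^\top&0\end{smallmatrix}\right)$, indexed by $V$.

**Lemma 5.** *Let $\mathbf B$ be deterministic and $k\ge1$. Suppose $\||\mathbf B|_F\|_{\rm op}\le\beta$ whenever $V(F)\subset U$ and $|F|\le k$. Let $\mathbf Y$ be the principal submatrix on $U$ of the symmetric dilation of $\boldsymbol\varepsilon\circ\mathbf B$. For $v\in U$,*

$$\mathbb E(\mathbf Y^{2k})_{vv}\le64^k\sum_{m=1}^k\beta^{2(k-m)}\sum_{F\in\mathcal C_m(v,U)}W_{\mathbf B}(F).$$

*Proof.* A closed walk from $v$ contributes only if it uses each edge $e$ an even number $2\kappa_e$ of times. It then contributes $\prod_eB_e^{2\kappa_e}$ and leaves each vertex $u$ exactly $\kappa_u$ times. Let $\kappa_e^+$ and $\kappa_e^-$ count the traversals of $e$ in the two directions. The walk is determined by the sequence of exits at each vertex. So at most $\prod_u\kappa_u!/\prod_e\kappa_e^+!\,\kappa_e^-!$ walks have given $\kappa^\pm$. Moreover,

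$$\sum_{a+b=2\kappa_e}\frac1{a!\,b!}=\frac{4^{\kappa_e}}{(2\kappa_e)!}\le\frac{4^{\kappa_e}}{(\kappa_e!)^2}.$$

Hence $\mathbb E(\mathbf Y^{2k})_{vv}\le4^k\sum_\kappa W_{\mathbf B}(\kappa)$, where $|\kappa|=k$ and the support $F$ of $\kappa$ lies in some $\mathcal C_m(v,U)$.

Write $\kappa=1_F+\kappa'$, with $\kappa'$ supported in $F$. By Lemma 1(a) and (c), the multigraphs with support $F$ have total weight at most $4^kW_{\mathbf B}(F)\,2^{m+1+2(k-m)}\beta^{2(k-m)}$. The exponent $m+1+2(k-m)$ is at most $2k$. □

We now combine the lemmas to prove (4).

**Local scales.** Fix $\eta\in(0,1/2]$, and put $L=\log(2\rho/\eta)>1$ and $\lambda^2=d+pL$. Let $p_v=\max_{e\ni v}S_e$. Vertices with $p_v=0$ carry only zeros and can be discarded. Define

$$k_v=\lceil L+2\log(d/p_v)\rceil,\qquad V_k=\{v:k_v\ge k\},\qquad q_k=\begin{cases}p,&k\le10L,\\d/k,&k>10L.\end{cases}$$

Since $\sum_vp_v^2\le2\rho d^2$,

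$$\sum_v\mathrm e^{-k_v}\le\eta. \tag{8}$$

If $k>10L$ and $v\in V_k$, then $(p_v/d)^2\le\mathrm e^{L+1-k}\le\mathrm e^{-0.8k}$, so $p_v\le d/k$. Thus, for every $k$, we have $S_e\le q_k$ inside $V_k$ and $d+kq_k\le10\lambda^2$.

**The good event.** Let $\mathcal E(\mathbf A)$ be the event that

(i) $c_s(v)\le k_v$ for all $s$ and $v$;

(ii) for every $k>10L$, the matrix $\mathbf A$ has no $q_k$-clump inside $V_k$.

By Lemma 4 and (8), (i) fails with probability at most $3\mathrm e\eta$.

For (ii), classify the clumps by a vertex $v$ at which $p_v$ is largest. Apply Lemma 2 with $U=\{u:p_u\le p_v\}$ and $q=p_v$. As $g_{p_v}\le\sqrt{p_v/q_k}\,g_{q_k}$, the expected number of $q_k$-clumps inside $V_k$ is at most

$$\sum_{v\in V_k}\sum_{m\ge16}2\Big(\frac{32}K\Big)^m\Big(\frac{p_v}{q_k}\Big)^{m/2}\le k^8\sum_{v\in V_k}\Big(\frac{p_v}d\Big)^8\le2\rho k^8\mathrm e^{-2.4k}\le\eta k^8\mathrm e^{-2.3k}.$$

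The last expression sums to less than $\eta$ over $k\ge11$. Hence $\mathbb P(\mathcal E(\mathbf A))\ge1-10\eta$.

By construction, $\mathbf A_{\rm re}$ has no $p$-clump, and its rows and columns have squared norm at most $Kd$. Any $q$-clump of $\mathbf A_{\rm re}$ is one of $\mathbf A$. On $\mathcal E(\mathbf A)$, Lemma 3 therefore gives, for every $k$,

$$\big\||\mathbf A_{\rm re}|_F\big\|_{\rm op}\le\beta:=C\lambda\quad\text{whenever }V(F)\subset V_k\text{ and }|F|\le k. \tag{9}$$

**For the signed matrix.** Let $\boldsymbol\varepsilon$ be independent of $\mathbf A$. Order the vertices so that $k_v$ is nondecreasing. Let $\mathbf Y_v$ be the principal submatrix of the dilation of $\boldsymbol\varepsilon\circ\mathbf A_{\rm re}$ on $v$ and all later vertices. These vertices lie in $V_{k_v}$. Put

$$\Lambda^2=128\mathrm e\,(1280\lambda^2\vee\beta^2),\qquad\theta_v=\Lambda^{-2k_v}(\mathbf Y_v^{2k_v})_{vv}\ge0.$$

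Apply Lemma 5 conditionally on $\mathbf A$, using (9). Then use $W_{\mathbf A_{\rm re}}\le W_{\mathbf A}$ and Lemma 2. With $k=k_v$,

$$\mathbb E\big[\theta_v1_{\mathcal E(\mathbf A)}\big]\le\Lambda^{-2k}\,64^k\,k\,(1280\lambda^2\vee\beta^2)^k\le\mathrm e^{-k}.$$

By (8), the probability that $\mathcal E(\mathbf A)$ holds and $\sum_v\theta_v>1/4$ is at most $4\eta$.

Suppose $\sum_v\theta_v\le1/4$. If $\mu=\|\mathbf Y_v\|_{\rm op}>\Lambda$, take a unit eigenvector $x$ with eigenvalue $\pm\mu$. Then $x_v^2\mu^{2k_v}\le(\mathbf Y_v^{2k_v})_{vv}$, so $x_v^2\le\theta_v$. The diagonal is zero, so replacing $x_v$ by 0 changes the quadratic form to $\pm\mu(1-2x_v^2)$. The next matrix in the order thus has norm at least $\mu(1-2\theta_v)$.

Follow the order until the norm is first at most $\Lambda$. This happens because the last matrix is zero. Since $\prod_v(1-2\theta_v)\ge1/2$, the first matrix has norm at most $2\Lambda$. We have shown that

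$$\mathbb P\big(\mathcal E(\mathbf A),\ \|\boldsymbol\varepsilon\circ\mathbf A_{\rm re}\|_{\rm op}>2\Lambda\big)\le4\eta. \tag{10}$$

**For the difference of two copies.** The entries of $\mathbf A_{\rm re}$ are dependent, so symmetrization leaves a remainder. Let $\mathbf X,\mathbf X'$ be independent copies of the observation, independent of $\boldsymbol\varepsilon$. Define

$$(A_e,A'_e)=\begin{cases}(X_e,X_e'),&\varepsilon_e=1,\\(X'_e,X_e),&\varepsilon_e=-1.\end{cases}$$

Then $\mathbf A,\mathbf A'$ are also independent copies of the observation. Let

$$\mathbf D=\mathbf A_{\rm re}-\mathbf A'_{\rm re}-\boldsymbol\varepsilon\circ(\mathbf X_{\rm re}-\mathbf X'_{\rm re}).$$

Before regularization, each of $X_e$ and $X'_e$ appears twice in this expression, with opposite signs. It cancels unless it is kept in one matrix and deleted in the other. Hence, entrywise,

$$|\mathbf D|\le\sum_{\mathbf B,\mathbf B'\in\{\mathbf A,\mathbf A',\mathbf X,\mathbf X'\}}\ \sum_{s=1}^3|\mathbf B_{\rm re}|_{R_s(\mathbf B')}.$$

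Suppose the good event holds for all four matrices. Each of the 48 terms is a direct sum over the components $F$ of $R_s(\mathbf B')$. By (i), such a component has $V(F)\subset V_{|F|}$. So (9) bounds each term by $\beta$, and $\|\mathbf D\|_{\rm op}\le48\beta$. Applying (10) to $\mathbf X$ and $\mathbf X'$ gives

$$\mathbb P\big(\|\mathbf A_{\rm re}-\mathbf A'_{\rm re}\|_{\rm op}>48\beta+4\Lambda\big)\le48\eta.$$

The algorithm does not depend on $\eta$. Taking $\eta=\mathrm e^{-t}/48$ and using $p\le d$, we obtain, for all $t\ge0$,

$$\mathbb P\big(\|\mathbf A_{\rm re}-\mathbf A'_{\rm re}\|_{\rm op}^2>C_1(d+p\log\rho+pt)\big)\le\mathrm e^{-t}.$$

The function $\phi(z)=\exp\{(z^2/C_1-d-p\log\rho)/(2p)\}$ is convex and increasing for $z\ge0$. By Jensen's inequality,

$$\mathbb E\phi(\|\mathbf A_{\rm re}-\mathbb E\mathbf A_{\rm re}\|_{\rm op})\le\mathbb E\phi(\|\mathbf A_{\rm re}-\mathbf A'_{\rm re}\|_{\rm op})\le2.$$

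Thus, with probability at least $1-\delta$,

$$\|\mathbf A_{\rm re}-\mathbb E\mathbf A_{\rm re}\|_{\rm op}^2\le C_1\big(d+p\log\rho+2p\log(2/\delta)\big). \tag{11}$$

**For the bias.** Let $R=R_1\cup R_2\cup R_3$. Lemma 4 and Jensen's inequality give $\mathbb E\deg_R(v)\le\sum_s\mathbb Ec_s(v)\le3$. By Cauchy–Schwarz,

$$\mathbb E\sum_{e\ni v}|A_e|1\{e\in R\}\le\sqrt{3d}.$$

Every row and column of $\mathbf M-\mathbb E\mathbf A_{\rm re}$ therefore has $\ell_1$ norm at most $\sqrt{3d}$, and its operator norm obeys the same bound. Together with (11), this proves Theorem 1.

## B Proof of Theorem 2

Let $\ell=\lceil\log(n/\delta)\rceil$ and replace $p$ by $p\vee(d/\ell)$. Since $\rho\le n$, this increases the right side of (4) by at most a factor $\sqrt2$. Run Algorithm 1, searching only for clumps with at most $\ell$ edges.

By (5), $\mathbf A$ has a larger clump with probability at most $n\mathrm e^{-\ell}\le\delta$. Outside that event, the output equals that of Algorithm 1 under a rule that tries this search first. So (4) holds with probability at least $1-2\delta$, and we may halve $\delta$. There are at most $n_1n_2$ deletions, so it remains to implement one search.

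**A minimal clump has a heavy spanning tree.** Let $\mathbf B$ be the current matrix, and let $F$ be an inclusion-minimal clump with $m\le\ell$ edges. Let $T$ be a spanning tree of $F$ with $h$ edges. The set $F\setminus T$ contains no clump, so Lemmas 1(c) and 3 give $W_{\mathbf B}(F\setminus T)\le C^m(d+pm)^{m-h}$. Also,

$$\frac{g_p(m)}{d+pm}\ge1\wedge\frac{pm}d\ge\frac m\ell.$$

By Lemma 1(a),

$$W_{\mathbf B}(T)\ge C^{-m}(m/\ell)^md^h\ge\mathrm e^{-C\ell}d^h. \tag{12}$$

**Listing the heavy trees.** At each vertex, rank the incident entries by decreasing absolute value. An entry of rank $t$ has square at most $Kd/t$. In a rooted tree, give a vertex whose children have ranks $t_1<\dots<t_c$ the cost $\prod_{a\le c}(t_a/a)$. Let $\Gamma(T)$ be the product of these costs. As in Lemma 1(b), $W_{\mathbf B}(T)\le(2Kd)^h/\Gamma(T)$. So (12) implies $\Gamma(T)\le\mathrm e^{C_2\ell}$.

Euler's product for $\sinh$ gives

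$$\sum_{t_1<\dots<t_c}\prod_{a\le c}\frac{a^2}{t_a^2}=\frac{(c!)^2\pi^{2c}}{(2c+1)!}\le10^c.$$

Summing over roots and plane trees, $\sum_{|T|=h}\Gamma(T)^{-2}\le n\,40^h$. Hence at most $n\mathrm e^{C\ell}$ rooted trees have at most $\ell$ edges and cost at most $\mathrm e^{C_2\ell}$. They can be listed by adding one leaf at a time. Indeed, take the parent of a deepest vertex. Its last child is a leaf, and removing that leaf does not increase the cost.

**Completing a tree.** For each listed $T$, enumerate the $\mathrm e^{O(\ell)}$ degree sequences on $V(T)$ that $F\setminus T$ could have. For each sequence, maximize $\prod_eB_e^2$ over edge sets disjoint from $T$ with those degrees. This is a weighted bipartite $b$-matching problem and takes polynomial time. Check whether the union of the maximizer with $T$ is a clump.

For the tree and degrees of $F$, this union is connected, has the same degrees as $F$, and has at least the same weight. So a clump is found. The total work is $n^C\mathrm e^{C\ell}\le(n/\delta)^{C'}$.

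## C Proof of Theorem 3

**For the upper bound.** The row sums of $\mathbf M$ are at most $d\wedge n_2p$ and its column sums are at most $d$, so $\|\mathbf M\|_{\rm op}\le\psi_0$. If $\|\mathbf A_{\rm re}\|_{\rm op}>2\psi_0$, then $\|\mathbf M\|_{\rm op}<\|\mathbf A_{\rm re}-\mathbf M\|_{\rm op}$. In either case,

$$\|\hat{\mathbf M}-\mathbf M\|_{\rm op}\le\|\mathbf A_{\rm re}-\mathbf M\|_{\rm op}\wedge3\psi_0.$$

Now apply Theorem 1, noting that $\rho\le r_*$ by (3).

**For the lower bound.** Let $k$ be the largest power of two not exceeding $d/(2p)$. Then $2\le k\le n_1/2$ and $d/4<kp\le d/2$.

Take a maximal subset of $\{-1,1\}^{k/2}$ with pairwise Hamming distances greater than $k/8$. By Hoeffding's inequality it has at least $\mathrm e^{k/16}$ elements, hence at least two. Append to each element its negative, and call the resulting set $\mathcal Z\subset\{-1,1\}^k$. Its elements are orthogonal to $\mathbf 1_k$, and distinct elements have inner product at most $k/2$.

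Given integers $b\ge1$ and $1\le k'\le k$, put

$$N=b|\mathcal Z|,\qquad H=\log(N/\delta),\qquad\mu^2=1\wedge\frac H{kk'p}.$$

Let $\mathbf M_0$ have $b$ diagonal blocks of size $k\times k'$ with entries $p/4$, and zeros elsewhere. For $l\le b$ and $\mathbf z\in\mathcal Z$, obtain $\mathbf M_{l,\mathbf z}$ by replacing block $l$ with

$$\frac p4(\mathbf 1_k+\mu\mathbf z)\mathbf 1_{k'}^\top. \tag{13}$$

All these matrices have rank $b$, entries in $[0,p]$, and row and column sums at most $d$.

**Lemma 6.** *Let $\delta\le1/4$. Every test among these $N+1$ matrices errs with probability greater than $\delta$ under at least one of them.*

*Proof.* We use Birgé's form of Fano's argument [2]. Since $D_{\rm KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(y))\le(x-y)^2/(y(1-y))$,

$$D_{\rm KL}(P_{l,\mathbf z}\|P_0)\le kk'p\mu^2/3\le H/3.$$

Suppose all error probabilities are at most $\delta$. Then some $(l,\mathbf z)$ is selected with probability at most $\delta/N$ under $P_0$, and at least $3/4$ under $P_{l,\mathbf z}$. By data processing and $H\ge3\log2$, its divergence is at least $\frac34H-\log2\ge\frac5{12}H$. This is a contradiction. □

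Choose $b=\lfloor r_*\rfloor$ and $k'=k\wedge n_2$. One block always fits. If $b\ge2$, then $bk\le n_2$, so all blocks fit. The matrices thus belong to $\mathbf\Theta_1$. Their pairwise distances in operator norm are at least

$$\frac{\mu p\sqrt{kk'}}4=\frac14\Big(p\sqrt{kk'}\wedge\sqrt{pH}\Big)\gtrsim\psi_0\wedge\psi,$$

where we used $H\ge k/16+\log(b/\delta)$ and $b\ge r_*/2$. Applying Lemma 6 to the test that selects the matrix nearest to $\tilde{\mathbf M}$ finishes the proof.

## D Proof of Theorem 4

**For the upper bound.** The two projections have equal rank, so $\|\hat{\mathbf P}-\mathbf P_{\mathbf M}\|_{\rm op}=\|(\mathbf I-\hat{\mathbf P})\mathbf P_{\mathbf M}\|_{\rm op}\le1$. By Weyl's inequality,

$$\sigma\|(\mathbf I-\hat{\mathbf P})\mathbf P_{\mathbf M}\|_{\rm op}\le\|(\mathbf I-\hat{\mathbf P})\mathbf M\|_{\rm op}\le\sigma_{r+1}(\mathbf A_{\rm re})+\|\mathbf A_{\rm re}-\mathbf M\|_{\rm op}\le2\|\mathbf A_{\rm re}-\mathbf M\|_{\rm op}.$$

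Theorem 1 gives the claim.

**For the lower bound.** Keep $k$ from Appendix C, and put

$$k''=k\wedge\lfloor n_2/2\rfloor,\qquad b_0=\big\lfloor\lfloor n_2/2\rfloor/k''\big\rfloor.$$

There is room for $2b_0$ diagonal blocks of size $k\times k''$. The columns fit by definition. The rows fit because either $k''=k$, or $b_0=1$ and $2k\le n_1$. Moreover $b_0k''\ge n_2/6$, so $b_0\ge n_2p/(3d)$.

Within the first $b_0$ blocks, use construction (13) with

$$b=r\wedge b_0\ge r_*/3,\qquad k'=\lceil16\sigma^2/(p^2k)\rceil.$$

The assumptions give $16\sigma^2\le\frac d4\big(\frac d4\wedge\frac{n_2p}3\big)\le p^2kk''$, so $k'\le k''$. Each of these $b$ blocks has singular value at least $p\sqrt{kk'}/4\ge\sigma$.

If $r>b_0$, distribute the remaining rank $r-b_0$ as evenly as possible among the other $b_0$ blocks. Each receives a rank $t\le r/b_0\le k''/2$. For $t\ge1$, choose $t$ columns $\mathbf h$ of the Sylvester–Hadamard matrix of order $k$ that are orthogonal to $\mathbf 1_k$. Fill the block with the vectors $\frac p2(\mathbf 1_k+\mathbf h)$, each repeated $\lfloor k''/t\rfloor$ times, and pad with zeros. The $t$ vectors have Gram matrix $\frac{p^2k}4(\mathbf I+\mathbf 1\mathbf 1^\top)$. The block therefore has rank $t$, and its squared $t$-th singular value is at least

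$$\frac{p^2kk''}{8t}\ge\frac{p^2k\,b_0k''}{8r}\ge\frac{n_2pd}{192r}\ge\sigma^2.$$

All the resulting matrices lie in $\mathbf\Theta_2$. The added blocks are the same under every hypothesis, so Lemma 6 still applies.

The projections are block diagonal. The angle between $\mathbf 1_k$ and $\mathbf 1_k+\mu\mathbf z$ has squared sine $\mu^2/(1+\mu^2)\ge\mu^2/2$. For $\mathbf z\ne\mathbf z'$, the angle between $\mathbf 1_k+\mu\mathbf z$ and $\mathbf 1_k+\mu\mathbf z'$ has cosine

$$\frac{1+\mu^2\mathbf z^\top\mathbf z'/k}{1+\mu^2}\in\Big[0,\,1-\frac{\mu^2}4\Big].$$

Distinct hypotheses thus have projections at distance at least $\mu/2$.

Finally, $kk'p\le16\sigma^2/p+kp$, while $H\ge kp/16$ and $pH\gtrsim\psi^2$. Hence $\mu\gtrsim1\wedge(\psi/\sigma)$. Applying Lemma 6 to the test that selects the projection nearest to $\tilde{\mathbf P}$ completes the proof.
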